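# Counting the solutions of non-Lipschitz absolute value equations: A sharp threshold for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-Lipschitz absolute value equation $x-J|x|^p=c$, $0<p<1$, where the entries of $J$ and $c$ are independent centered Gaussians with variances $\sigma^2/n$ and $1$. We find an explicit threshold $\sigma_c(p)$. With probability tending to one as $n\to\infty$, the equation has exactly one solution if $\sigma<\sigma_c(p)$, and exponentially many if $\sigma>\sigma_c(p)$. The threshold is positive if and only if $p>1/2$. Below it, with the same probability guarantee, Picard iteration reaches any fixed mean-square accuracy in a number of steps independent of $n$. The exponential lower bound is proved for a general class of nonlinearities under an explicit instability condition. We apply it to S-shaped smoothing functions and to random neural networks with Gaussian input.

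*Keywords:* Absolute value equation, non-Lipschitz equation, smoothing function, unique solvability, Kac–Rice formula.

*AMS Subject Classification 2010:* 65H10, 60G60, 60B20, 90C33.

## 1 Introduction

The absolute value equation (AVE) is the system

$$Ax+B|x|=c, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. It goes back to Rohn [12] and is closely related to linear complementarity problems [9]; see [6] for a survey. Much of its numerical analysis rests on the following criterion.

**Theorem 1** ([7]). *If $\sigma_{\max}(B)<\sigma_{\min}(A)$, then (1) has exactly one solution for every $c$.*

Yilmaz [18] works under this condition and replaces $|x|$ by three smoothing functions built from S-shaped curves. Among the generalizations of (1) listed there is the non-Lipschitz absolute value equation (NAVE)

$$Ax+B|x|^p=c,\qquad 0<p<1, \tag{2}$$

for which smoothing algorithms were developed in [19, 20]. We ask what replaces Theorem 1 for (2).

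No singular value gap can give uniqueness for every $c$. For nonsingular $A$, this happens only for triangular systems (Proposition 1). We therefore consider typical data and study

$$x=J\varphi(x)+c,\qquad J_{ij}\sim N(0,\sigma^2/n),\quad c_i\sim N(0,1). \tag{3}$$

All entries are independent, $\sigma>0$ is fixed, and $\varphi:\mathbb R\to\mathbb R$ acts componentwise. Since $\|J\|\to2\sigma$, the singular value condition holds asymptotically when $\sigma<1/2$.

Equation (3) also describes the equilibria of a random neural network [14]. The *mean* number of equilibria of such networks was studied in [15, 17], and that of a related model in [4]. An exponentially large mean does not show that a typical equation has many solutions. Second moment results that do show this are known for rotation-invariant fields on spheres [8, 16], but (3) lacks that symmetry. We know of no earlier proof of an exponential lower bound for (3) that holds with high probability.

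For $\varphi(t)=|t|^p$ we prove that (3) passes from exactly one solution to exponentially many at

$$\sigma_c(p)=\begin{cases}0,&0<p\le\frac12,\\[1mm] \left(\dfrac{2p-1}{m_{2p}\,p^{2p}(1-p)^{2-2p}}\right)^{1/2},&\frac12<p<1,\end{cases} \tag{4}$$

where $m_s=E|g|^s$ for a standard normal $g$ (Theorem 3). The lower bound holds for general $\varphi$ (Theorem 2). To prove it, we weight each solution by the reciprocal of its absolute Jacobian determinant, which removes all determinants from the second moment. We cancel the remaining fluctuations by adapting the cycle conditioning of Robinson and Wormald [11].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $g,g_1,g_2$ are independent standard normal variables. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The positive constant $\eta$ may change from line to line.

Section 2 proves the counting results and analyzes the algorithm. Section 3 gives examples, and Section 4 concludes.

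## 2 Main Results

### 2.1 Counting Formulas

Write $D(x)=\operatorname{diag}\varphi'(x)$.

**Proposition 1.** *Let $A$ be nonsingular. Then (2) has exactly one solution for every $c$ if and only if $A^{-1}B$ is strictly triangular after a simultaneous permutation of rows and columns.*

*Proof.* Sufficiency is forward substitution. Otherwise, the directed graph of $J=-A^{-1}B$ has a cycle, and a shortest cycle gives a nonzero principal minor. Hence $\det(I-JD)$ is a nonconstant multi-affine function of the diagonal matrix $D$. It takes both signs on invertible $D$, and every such $D$ equals some $D(x)$ when $\varphi=|\cdot|^p$. An injective continuous map of $\mathbb R^n$ has constant local degree, so $x-J|x|^p$ is not injective. □

**Assumption 1.** *The function $\varphi$ is continuous, $\varphi(t)=O(1+|t|)$, and $\varphi$ is $C^2$ outside a finite set $\mathcal E\ni0$. The derivative $\varphi'$ is locally integrable, and $|\varphi'|+|\varphi''|$ is bounded by a polynomial in $|t|$ and $1/\operatorname{dist}(t,\mathcal E)$.*

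This assumption is in force from now on. It holds for $|t|^p$.

Let $\Gamma=[c,\sqrt nJ/\sigma]$, a standard Gaussian matrix, and let $\Phi(x)=(1,\sigma\varphi(x)/\sqrt n)\in\mathbb R^{n+1}$. Equation (3) reads $x=\Gamma\Phi(x)$. For $X=[x^1,\dots,x^r]$ with $r\in\{1,2\}$, put

$$\Phi=[\Phi(x^1),\dots,\Phi(x^r)],\qquad S=X^TX/n,\qquad K=\Phi^T\Phi .$$

When $K$ is nonsingular, the law of $\Gamma$ conditioned on $\Gamma\Phi=X$ is that of $\Gamma_X=\Gamma+(X-\Gamma\Phi)K^{-1}\Phi^T$. The corresponding matrix $J_X$ is

$$J_X=J+R-\frac{\sigma^2}{n}\big(c\mathbf 1^T+J\varphi(X)\big)K^{-1}\varphi(X)^T,\qquad R=\frac{\sigma^2}{n}XK^{-1}\varphi(X)^T. \tag{5}$$

Let $\gamma_C$ be the density of an $n\times r$ matrix with independent $N(0,C)$ rows. Under $P_C$, the matrix $X$ has this density and is independent of $\Gamma$. A property of $(X,\Gamma)$ is *typical at $C_*$* if $(X,\Gamma_X)$ has it w.h.p. under $P_{C_n}$, for every sequence $C_n\to C_*$.

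A solution $x$ is *regular* if no $x_i$ lies in $\mathcal E$ and $\det(I-JD(x))\ne0$. Distinct solutions have distinct vectors $\Phi(x)$ with first coordinate $1$, so their matrix $K$ is nonsingular. The Kac–Rice formula [1] gives

$$E\sum_XH(X,\Gamma)=\int E\Big[H(X,\Gamma_X)\prod_{a=1}^r|\det(I-J_XD(x^a))|\Big]\gamma_K(X)\,dX. \tag{6}$$

The sum is over ordered $r$-tuples of distinct regular solutions, and the integral is over $\det K\neq0$. Formula (6) holds for every Borel $H\ge0$, because it is the coarea formula on the finite-dimensional manifold $\{\Gamma\Phi=X\}$.

To evaluate such integrals, define

$$d(S,C)=\tfrac12\big[\operatorname{tr}(C^{-1}S)-r-\log\det(C^{-1}S)\big],\qquad \nu(dC)=(\det C)^{-(r+1)/2}dC.$$

Both are invariant under congruence. Hence

$$b_n=\int_{d(S,C)\le n^{-1/2}}e^{-nd(S,C)}\nu(dC)$$

does not depend on $S$. Since $\gamma_C(X)=\gamma_S(X)e^{-nd(S,C)}$, Fubini's theorem gives

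$$\int H(X)\gamma_K(X)\,dX=\frac1{b_n}\int E_C[Hw_C]\,\nu(dC),\qquad w_C=\mathbf 1_{\{d(S,C)\le n^{-1/2}\}}e^{-nd(S,K)}. \tag{7}$$

Define the covariance map $f(C)=E_CK$, as in mean-field theories of neural networks [10]. For $r=1$,

$$f(v)=1+\sigma^2E\varphi(\sqrt v\,g)^2 .$$

The map $f$ is continuous on positive semidefinite matrices and smooth on positive definite ones.

**Proposition 2.** *Let $f(C_*)=C_*\succ0$, let $\Lambda=I-f'(C_*)$ be invertible, and let $\varepsilon>0$ be sufficiently small. Suppose that $E_CH_n(X)^2$ is bounded uniformly in $n$ and in $\|C-C_*\|\le2\varepsilon$. Suppose also that $H_n$ tends to a constant $H$ in $P_{C_n}$-probability whenever $C_n\to C_*$. Then*

$$\int_{\|S-C_*\|<\varepsilon}H_n\gamma_K\,dX\longrightarrow\frac{H}{|\det\Lambda|}.$$

*Proof.* Use (7) and substitute $C=C_*+U/\sqrt n$. For large $n$, only $\|C-C_*\|\le2\varepsilon$ contributes. Put $Q(U)=\frac14\operatorname{tr}\big((C_*^{-1}U)^2\big)$. Taylor expansion gives

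$$b_n\sim n^{-r(r+1)/4}(\det C_*)^{-(r+1)/2}\int e^{-Q(U)}dU.$$

The matrix $S-K$ is an average of independent subexponential matrices. Its mean $C-f(C)$ has norm at least $\eta\|C-C_*\|$. Also, $d(S,K)\ge\eta\min\{\|S-K\|^2,1\}$ for $S$ near $C_*$. Bernstein's inequality therefore gives $E_Cw_C^2=O(e^{-\eta\|U\|^2})$, and Cauchy–Schwarz supplies an integrable bound for $E_C|H_nw_C|$.

For fixed $U$, the central limit theorem gives $\sqrt n(S-K)\Rightarrow\Lambda U+\xi$, where the law of $\xi$ does not depend on $U$. By dominated convergence, the limit is

$$H\,\frac{\int Ee^{-Q(\Lambda U+\xi)}dU}{\int e^{-Q(U)}dU}=\frac H{|\det\Lambda|}.\qquad\square$$

### 2.2 Exponentially Many Solutions

For a scalar fixed point $q=f(q)$, define

$$\chi=\sigma^2E\varphi'(\sqrt q\,g)^2,\qquad \Psi=\frac12\sup_{\lambda\ge0}\Big\{E\log\big(1+\lambda\sigma^2\varphi'(\sqrt q\,g)^2\big)-\lambda\Big\}.$$

In this subsection we assume

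$$f'(q)\ne1,\qquad 1<\chi\le\infty. \tag{8}$$

Differentiation at $\lambda=0$ shows that $\Psi>0$.

Let $X_1,X_2$ be centered jointly Gaussian variables with variance $q$ and correlation $\rho$, and put

$$G(\rho)=\frac{1+\sigma^2E\varphi(X_1)\varphi(X_2)}q .$$

By the Hermite expansion, $G$ is a power series with nonnegative coefficients, $G(0)>0$, $G(1)=1$ and $G'(1^-)=\chi$. By convexity it has exactly one fixed point $\rho_*$ in $(0,1)$. At that point,

$$\omega:=G'(\rho_*)=\sigma^2E\varphi'(X_1)\varphi'(X_2)\in[0,1).$$

For $-1\le\rho\le0$ we have $G(\rho)\ge G(0)-(1-G(0))|\rho|>\rho$. Thus $f$ has exactly two $2\times2$ fixed points with diagonal $(q,q)$:

$$C_*=q\begin{pmatrix}1&\rho_*\\ \rho_*&1\end{pmatrix},\qquad C_\circ=q\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

The derivative $f'(C_*)$ is triangular, so

$$\det(I-f'(C_*))=(1-f'(q))^2(1-\omega). \tag{9}$$

Fix $\varepsilon<q/2$ so small that Proposition 2 applies at $q$ and at $C_*$, and that $q$ is the only scalar fixed point in $[q-2\varepsilon,q+2\varepsilon]$.

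**Proposition 3.** *Let $0<\Psi'<\Psi$. There is a constant $\ell$ for which the following property is typical at $q$: the solution $x$ is regular, $|\det(I-JD(x))|\ge e^{n\Psi'}$, and no other solution lies within distance $n^{-\ell}$ of $x$.*

*Proof.* Write $D=D(x)$. With high probability, $K\le2q$, $|x_i|\le n$ and $\operatorname{dist}(x_i,\mathcal E)\ge n^{-2}$ for all $i$. Hence $\|J\|$, $\|J_x\|$, $\|D\|$ and the Lipschitz constant of $D(\cdot)$ on the ball of radius $n^{-3}$ about $x$ are $n^{O(1)}$ w.h.p.

We use the bound of [13]: if $M$ is fixed and $W$ has independent $N(0,s^2)$ entries, then

$$P(\|(M+W)^{-1}\|\ge t)\le2.35\sqrt n/(ts).$$

Given $x$, the rows of $J_x$ are independent Gaussians with covariance at least $\sigma^2I/(nK)$. So $J_x$ has such a matrix $W$ as an independent summand. For $U=\{i:D_{ii}\ne0\}$,

$$(I-J_xD)^{-1}=I+(J_x)_{\cdot U}\big(D_{UU}^{-1}-(J_x)_{UU}\big)^{-1}I_{U\cdot}.$$

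This inverse therefore has norm $n^{O(1)}$ w.h.p., and the same holds with $J$ in place of $J_x$. Taylor's theorem gives the isolation radius $n^{-\ell}$. Since $J_x-J$ has rank at most one, the two determinants differ by a factor $n^{O(1)}$.

It remains to bound $|\det M|$ for $M=I-JD$. With $dv$ the uniform probability measure on the sphere,

$$|\det M|^{-1}=\int\|Mv\|^{-n}dv\le\|M^{-1}\|^2\int\|Mv\|^{2-n}dv. \tag{10}$$

Given $x$, we have $Mv\sim N(v,s^2I/n)$ with $s=\sigma\|Dv\|$. The function $\|y\|^{2-n}$ is a constant multiple of the time integral of the heat kernel. Convolving gives

$$E\|Mv\|^{2-n}=P(s^2\zeta\le n)\le e^{\lambda n/2}(1+\lambda s^2)^{1-n/2},$$

where $\zeta$ is chi-square with $n-2$ degrees of freedom. Apply the equality in (10) to $(I+\lambda\sigma^2D^2)^{1/2}$ to obtain

$$E\int\|Mv\|^{2-n}dv\le(1+\lambda\sigma^2\|D\|^2)\,e^{\lambda n/2}\det(I+\lambda\sigma^2D^2)^{-1/2}.$$

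Choose $\lambda$ nearly optimal in the definition of $\Psi$. Markov's inequality and the law of large numbers finish the proof. □

**Proposition 4.** *For $r=2$, the integral of $\gamma_K$ over the set*

$$|S_{11}-q|<\varepsilon,\quad|S_{22}-q|<\varepsilon,\quad\|x^1-x^2\|\ge n^{-\ell},\quad\|S-C_*\|\ge\varepsilon$$

*tends to zero.*

*Proof.* We first remove nearly collinear pairs. Put $\beta=K_{12}/K_{11}$ and $s=\|\Phi(x^2)-\beta\Phi(x^1)\|\ge|1-\beta|$. Then

$$\gamma_K(X)=\gamma_{K_{11}}(x^1)\,(2\pi s^2)^{-n/2}e^{-\|x^2-\beta x^1\|^2/(2s^2)} .$$

We have $\|x^2-\beta x^1\|+s\|x^1\|\ge n^{-\ell}$. Whichever term is larger, the factor multiplying $\gamma_{K_{11}}(x^1)$ is at most $n^{(\ell+1)n}$ for large $n$. The admissible $x^2$ within distance $n^{-\ell-2}$ of $\mathbb Rx^1$ have volume $O(\sqrt n)\,n^{-(\ell+2)(n-1)}$. The integral over $x^1$ is bounded by Proposition 2, so these pairs contribute $o(1)$.

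Apply (7) to the remaining pairs. The contributing matrices satisfy

$$|C_{aa}-q|\le2\varepsilon,\qquad\|C-C_*\|\ge\varepsilon/2,\qquad\det C\ge n^{-O(1)},$$

so their $\nu$-measure is $n^{O(1)}$. Moreover, $w_C\le e^{-\sqrt n}$ unless

$$(1-o(1))C\preceq K\preceq(1+o(1))C. \tag{11}$$

It suffices to show that (11) has $P_C$-probability $O(e^{-\eta n})$, uniformly in $C$.

*Case 1: $C$ is close to $C_\circ$.* Write a row of $X$ as $X_1=\sqrt{C_{11}}\,g_1$ and $X_2=bX_1+\delta g_2$. Put

$$W=\frac{\varphi(X_2)-b\varphi(X_1)}{\delta}.$$

Testing (11) on the vector $(-b,1)$ gives $\frac{\sigma^2}n\sum_iW_i^2\le1+o(1)$.

As $C\to C_\circ$, the variable $W$ is the sum of $\varphi'(\sqrt q\,g_1)g_2$, a function of $g_1$ and $C$, and an error tending to zero almost surely. The function $\min\{t^2,M\}$ is bounded and Lipschitz. Its mean at a centered Gaussian variable cannot decrease under a shift. Therefore

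$$\liminf_{C\to C_\circ}\sigma^2E\min\{W^2,M\}\ge\sigma^2E\min\{\varphi'(\sqrt q\,g_1)^2g_2^2,M\}.$$

The right side exceeds $1$ for large $M$, because $\chi>1$. Hoeffding's inequality gives the claim in a fixed neighborhood of $C_\circ$.

*Case 2: $C$ is outside that neighborhood.* By compactness, $\|C-f(C)\|\ge\eta$. Bernstein's inequality for $K$ gives the claim. □

The factor $1-\omega$ in (9) would leave a variance of constant order. The next weights cancel it.

**Proposition 5.** *For every $\delta>0$, there are uniformly bounded functions $\psi_n(x,J)\ge0$ and constants $a_1>0$ and $a_2\le(1+\delta)(1-\omega)a_1^2$ such that*

$$E[\psi_n(x,J_x)\mid x]\to a_1,\qquad E[\psi_n(x^1,J_X)\psi_n(x^2,J_X)\mid X]\to a_2$$

*in $P_{C_n}$-probability, whenever $C_n\to q$ and $C_n\to C_*$, respectively.*

*Proof.* For a bounded continuous $h$, let $T_x=\operatorname{diag}h(x)$. Let $t_k(x)$ be the unconditioned mean of $\operatorname{tr}(JT_x)^k$. Set

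$$Y(x,J)=\sum_{k=1}^{k_0}\frac{\operatorname{tr}(JT_x)^k-t_k(x)}k,\qquad\psi_n=\min\{e^{-Y},M\}.$$

We condition on $X$. Its empirical averages converge by the law of large numbers.

First consider the unconditioned $J$ (compare [3]). By Wick's formula, a joint moment of centered traces is a sum over pairings of the edges of directed cycles, with no cycle paired entirely within itself. If the glued graph has $e$ edges and $v$ vertices, the pairing contributes $O(n^{v-e})$. Here $v\le e$, with equality only when the cycles are glued in pairs of equal length by a rotation.

The centered traces are therefore asymptotically jointly Gaussian, and those of different degrees are uncorrelated. The traces of degree $k$ for $x^1$ and $x^2$ have limiting covariance $ka^k$, where $a=\sigma^2Eh(X_1)h(X_2)$.

Next insert (5) into $\operatorname{tr}(J_XT)^k$, where $T=T_{x^1}$. Apart from $\operatorname{tr}(JT)^k$ and $\operatorname{tr}(RT)^k$, every term is a product of bilinear forms that are bounded in probability. At least one factor has the form

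$$u^T(JT)^jJv\qquad\text{or}\qquad u^T(JT)^jc/\sqrt n,$$

with deterministic $u,v$ of bounded norm. The second form tends to zero because $c$ is independent of $J$. The first has mean $O(1/n)$ by Gaussian integration by parts, and variance $O(1/n)$ by the Gaussian Poincaré inequality. So conditioning shifts the trace by $\operatorname{tr}(RT)^k+o_P(1)$.

The nonzero eigenvalues of $RT$ are those of $\frac{\sigma^2}n\varphi(X)^TTXK^{-1}$. For $r=1$, this number tends to $u_0=\sigma^2E[X_1\varphi(X_1)h(X_1)]/q$. For $r=2$, Gaussian regression gives the limit

$$\begin{pmatrix}u_0&0\\ *&b\end{pmatrix},\qquad b=\sigma^2Eh(X_1)\varphi'(X_2).$$

Thus conditioning on a second solution increases the limiting mean of each $Y$ by $\sum_{k\le k_0}b^k/k$ and leaves its variance unchanged. The limits $a_1,a_2$ exist, and the formula for Gaussian exponential moments gives

$$\lim_{M\to\infty}\frac{a_2}{a_1^2}=\exp\sum_{k\le k_0}\frac{a^k-2b^k}k .$$

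Let $h\to\varphi'$ almost everywhere with $|h|\le|\varphi'|$. Then $a,b\to\omega$ by dominated convergence. Since $\exp(-\sum_k\omega^k/k)=1-\omega$, it suffices to choose first $k_0$, then $h$, then $M$. □

**Theorem 2.** *Let Assumption 1 hold, and let $q=f(q)$ satisfy (8). For every $\Psi''<\Psi$, equation (3) has at least $e^{n\Psi''}$ regular solutions w.h.p.*

*Proof.* Choose $\max\{0,\Psi''\}<\Psi'<\Psi$. Call a solution *good* if $|S-q|<\varepsilon$ and it has the property in Proposition 3. Put

$$Z=\sum_{x\text{ good}}\frac{\psi_n(x,J)}{|\det(I-JD(x))|}.$$

The determinants cancel in (6). Propositions 2, 3 and 5 give $EZ\to a_1/|1-f'(q)|$.

The diagonal terms of $Z^2$ have total mean at most $Me^{-n\Psi'}EZ\to0$. For the other terms use (6) with $r=2$. Proposition 4 discards the pairs with $\|S-C_*\|\ge\varepsilon$. For the remaining pairs, drop the goodness requirement. Propositions 2 and 5 and (9) give

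$$\limsup EZ^2\le\frac{a_2}{(1-f'(q))^2(1-\omega)}\le(1+\delta)\lim(EZ)^2 .$$

Hence $\limsup P(Z<EZ/2)\le4\delta$. There are at least $Ze^{n\Psi'}/M$ good solutions, and $\delta$ is arbitrary. □

### 2.3 The Threshold for NAVE

Now let $\varphi(t)=|t|^p$. The map $f(v)=1+\sigma^2m_{2p}v^p$ has a unique fixed point $q>1$, and $f'(q)=p(1-1/q)<1$. If $p\le1/2$, then $\chi=\infty$. If $p>1/2$, the identity $m_{2p}=(2p-1)m_{2p-2}$ gives

$$\chi=\sigma^2p^2m_{2p-2}\,q^{p-1}=\frac{p^2}{2p-1}\Big(1-\frac1q\Big).$$

The quantity $\sigma^2=(q-1)/(m_{2p}q^p)$ increases with $q$. Hence

$$\chi<1\iff q<\frac{p^2}{(1-p)^2}\iff\sigma<\sigma_c(p), \tag{12}$$

and likewise with the inequalities reversed.

To prove uniqueness up to the threshold, we must exclude solutions that concentrate near the cusp, where the Jacobian is large. The following inequality does this.

**Proposition 6.** *Let $1/2<p<1$ and $\alpha=2-1/p$. For $\beta\ge0$ and $s>-1$, put $I_s=E[|g|^se^{-\beta|g|^{2p}}]$ and $M_s=I_s/I_0$. Then*

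$$M_{2p-2}M_2\le m_{2p-2}\,(M_{2p}/m_{2p})^\alpha .$$

*Proof.* Integration by parts gives $(s+1)I_s=I_{s+2}+2p\beta I_{s+2p}$. Together with the log-convexity of $s\mapsto I_s$, this yields

$$\begin{aligned}I_{4p-2}I_0-(2p-1)I_{2p-2}I_{2p}&=I_{4p-2}I_2-I_{2p}^2\ge0,\\ I_{2p+2}I_0-(2p+1)I_{2p}I_2&=2p\beta\,(I_{2p+2}I_{2p}-I_{4p}I_2)\ge0.\end{aligned}$$

Put $\mu_s=I_{s+2p}/I_s=-\partial_\beta\log I_s$. We have shown that $\mu_{2p-2}\ge(2p-1)\mu_0$ and $\mu_2\ge(2p+1)\mu_0$. Log-convexity also gives $\mu_2\ge\mu_{2p}$. Therefore

$$\mu_{2p-2}+\mu_2\ge\big[2p-1+(1-\alpha)(2p+1)\big]\mu_0+\alpha\mu_{2p}=(2-\alpha)\mu_0+\alpha\mu_{2p}.$$

So $M_{2p-2}M_2/M_{2p}^\alpha$ is nonincreasing in $\beta$. Its value at $\beta=0$ gives the claim. □

**Proposition 7.** *Let $1/2<p<1$ and $\sigma<\sigma_c(p)$. For every Borel property typical at $q$, the expected number of regular solutions lacking it tends to zero.*

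*Proof.* We first bound the determinant. The rows of $J_x-R$ are independent centered Gaussians with covariance at most $\sigma^2I/n$. The determinant is affine in each row. By Jensen's inequality, replacing $J_x$ by $R+J$ cannot decrease its second moment.

The matrix $RD$ has rank at most one, and $\|RD\|\le\sigma^2S^p$. So at most one singular value of $I-RD$ exceeds $1$. Expand $\det(I-RD-JD)$ in minors of $J$. These are orthogonal, and those of order $k$ have second moment $k!(\sigma^2/n)^k$. The Cauchy–Binet formula gives

$$E[\det(I-J_xD)^2\mid x]\le(1+\sigma^2S^p)^2\Delta(x),\qquad\Delta(x)=\sum_{k=0}^n\frac{k!}{n^k}e_k(\sigma^2D^2), \tag{13}$$

where $e_k$ is the $k$th elementary symmetric function of the diagonal entries.

Put $\chi(v)=\sigma^2p^2m_{2p-2}v^{p-1}$, and fix $q_1\in(1,q)$ with $\chi(q_1)<1$. For $v\ge q_1$,

$$E_v\Delta\le\sum_k\chi(v)^k\le\frac1{1-\chi(q_1)}. \tag{14}$$

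For small $\varepsilon$, formulas (6), (13), (14) and Proposition 2 with $H=0$ settle the solutions with $|S-q|<\varepsilon$.

We show that the expected number of all other regular solutions tends to zero. Split (6) into slices $\kappa-1/n\le K<\kappa$, where $\kappa=1+j/n$ and $j\ge1$. On each slice $\gamma_K\le2\gamma_\kappa$.

*Case 1: $\kappa\ge q_1$.* By (13), (14) and Hölder's inequality, the slice contributes at most

$$O(\kappa)\,P_\kappa\big(|K-\kappa|\le1/n,\ |S-q|\ge\varepsilon\big)^{1/4}.$$

For bounded $\kappa$ this probability is exponentially small, since $(S,K)$ concentrates at $(\kappa,f(\kappa))$ and $q$ is the only fixed point. For large $\kappa$, the bound $K\le1+\sigma^2S^p$ forces $S/\kappa\ge\eta\kappa^{1/p-1}$. This has probability at most $\exp(-\eta n\kappa^{1/p-1})$. The sum over these slices tends to zero.

*Case 2: $\kappa<q_1$.* Here $S^p=O(n)$. Stirling's formula gives

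$$\Delta(x)\le n^{O(1)}\max_{0\le\lambda\le1}e^{-\lambda n}\prod_i(1+\lambda\sigma^2D_{ii}^2).$$

Put $\theta=(\kappa-1)/(\sigma^2\kappa^p)$. On the slice, the average of $|x_i/\sqrt\kappa|^{2p}$ is at most $\theta$. So for any $\beta\ge0$, the slice contributes at most $n^{O(1)}\max_\lambda e^{nF}$, where

$$F(\kappa,\lambda,\beta)=\log E\Big[\big(1+\lambda\sigma^2p^2\kappa^{p-1}|g|^{2p-2}\big)^{1/2}e^{\beta(\theta-|g|^{2p})}\Big]-\frac\lambda2 .$$

By continuity and compactness, it suffices to find for each $\kappa\in[1,q_1]$ a value of $\beta$ with $F<0$ for all $\lambda\in[0,1]$. For $\kappa=1$, any sufficiently large $\beta$ works.

For $\kappa>1$ we have $0<\theta<m_{2p}$, so we can choose $\beta>0$ with $M_{2p}=\theta$. Jensen's inequality gives

$$F\le-\mathcal H+\tfrac12\big[\log(1+\lambda\bar\chi)-\lambda\big],\qquad\bar\chi=\sigma^2p^2\kappa^{p-1}M_{2p-2}.$$

Here $\mathcal H=-\beta\theta-\log I_0>0$ is the relative entropy of the tilted law with respect to the law of $g$. Since a Gaussian maximizes entropy at given variance,

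$$\mathcal H\ge\tfrac12(M_2-1-\log M_2)\ge\tfrac12\big[\log(1+\lambda/M_2)-\lambda\big].$$

It remains to show that $\bar\chi M_2<1$. By Proposition 6,

$$\bar\chi M_2\le\sigma^2p^2m_{2p-2}\,\kappa^{p-1}(\theta/m_{2p})^\alpha .$$

The right side is a constant multiple of $(\kappa-1)^\alpha\kappa^{-p}$, which increases for $1<\kappa<p^2/(1-p)^2$. By (12), it is at most its value at $\kappa=q$. That value is $\chi<1$. □

**Theorem 3.** *Let $\varphi(t)=|t|^p$ with $0<p<1$, let $\sigma>0$, and let $\sigma_c(p)$ be given by (4).*

(i) *If $\sigma<\sigma_c(p)$, then (3) has exactly one solution w.h.p.*

(ii) *If $\sigma>\sigma_c(p)$, then $\Psi>0$, and for every $\Psi''<\Psi$, equation (3) has at least $e^{n\Psi''}$ solutions w.h.p.*

*Proof.* Part (ii) follows from Theorem 2 and the computation of $\chi$. We prove (i).

The map $x-J|x|^p$ is smooth on every relatively open face of every orthant. By Sard's theorem, almost surely all solutions are regular. The map is a sublinear perturbation of the identity, so it is proper and has degree $1$. It therefore suffices to exclude solutions with negative determinant. By Proposition 7, we need only show that a positive determinant is typical at $q$.

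Let $\Pi$ be the orthogonal projection onto $\Phi(x)^\perp$, and put $L_0v=\Pi(0,\sigma Dv/\sqrt n)$. Then $J_xD=\Gamma L_0+RD$. Since $\chi<\infty$,

$$\|L_0\|_F^2\le\chi+o_P(1),\qquad\|L_0\|=o_P(1),\qquad\|L_0RD\|_F=o_P(1). \tag{15}$$

Suppose that $\det(I-J_xD)\le0$. Then $v=tJ_xDv$ for some $t\in(0,1]$ and $v\ne0$. The rank-one matrix $RD$ has trace $p(1-1/K)$, so $(I-tRD)^{-1}=I+sRD$ with $0\le s\le1/(1-p)$. Hence $y=(I-tRD)v\ne0$ satisfies

$$y=\Gamma Ly,\qquad L=tL_0(I+sRD).$$

We normalize $\|Ly\|=1$.

We use the following form of Gordon's comparison theorem [5]. Let $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^{n+1}$ be independent standard Gaussian vectors. For any countable union $\mathcal S$ of compact sets of pairs $(y,w)$ with $\|w\|=1$,

$$P(\exists(y,w)\in\mathcal S:\Gamma w=y)\le2P\big(\exists(y,w)\in\mathcal S:\|y-\mathbf g\|\le\langle\mathbf h,w\rangle\big).$$

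It results from comparing $\langle u,\Gamma w-y\rangle+g$ with $\langle u,\mathbf g-y\rangle-\langle\mathbf h,w\rangle$ over unit vectors $u$.

Apply this, given $x$, to all pairs $(y,Ly)$ with $\|Ly\|=1$ and $t,s$ in the ranges above. By (15), uniformly in $t$ and $s$,

$$\|L\mathbf g\|,\ \|L^T\mathbf h\|\le\sqrt\chi+o_P(1),\qquad\langle\mathbf h,L\mathbf g\rangle=O_P(1).$$

The event on the right of the comparison implies

$$\|y-\mathbf g\|\le\|L^T\mathbf h\|\,\|y-\mathbf g\|+O_P(1),$$

so $\|y-\mathbf g\|=O_P(1)$. Then $1=\|Ly\|\le\sqrt\chi+o_P(1)$. Since $\chi<1$, the probability of this event tends to zero. □

### 2.4 Algorithm

Although $|t|^p$ has unbounded slope, the simplest iteration approximates the solution throughout the uniqueness phase.

**Picard Algorithm**

**Step 0.** Set $x^{(0)}=0$ and $k=0$.

**Step 1.** Compute $x^{(k+1)}=J|x^{(k)}|^p+c$.

**Step 2.** Increase $k$ by one and return to Step 1.

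**Theorem 4.** *Let $1/2<p<1$ and $\sigma<\sigma_c(p)$, and let $x^*$ be the solution in Theorem 3(i). There are numbers $\epsilon_k$, independent of $n$ and tending to zero geometrically, such that for every fixed $k$,*

$$\|x^{(k)}-x^*\|^2/n\to\epsilon_k\quad\text{in probability}.$$

*Proof.* By Proposition 7, it suffices to prove the limit for $(x,\Gamma_x)$ under $P_{C_n}$ with $C_n\to q$. We use Gaussian conditioning as in [2].

Put $z_0=\Phi(x)/\sqrt K$. Successively choose orthonormal vectors $z_j$ with $\Phi(x^{(j-1)})\in\operatorname{span}(z_0,\dots,z_j)$. The vectors $\Gamma z_j$, $j\ge1$, are independent standard Gaussians, independent of $x$, and

$$x^{(k+1)}=\frac{\langle\Phi(x^{(k)}),\Phi(x)\rangle}K\,x+\sum_{j=1}^{k+1}\langle\Phi(x^{(k)}),z_j\rangle\,\Gamma z_j .$$

Use induction and the law of large numbers, uniformly over bounded coefficients. The matrix $S$ of the pair $(x,x^{(k)})$ then converges to $V_k$, where $V_0=\operatorname{diag}(q,0)$ and $V_{k+1}=f(V_k)$.

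The second diagonal entry $v_k$ of $V_k$ increases to $q$, geometrically because $f'(q)<1$. By homogeneity of $\varphi$, the correlation $\rho_k\in[0,1]$ satisfies $\rho_{k+1}=G(\rho_k)+O(q-v_k)$. Convexity of $G$ gives

$$1-\rho_{k+1}\le\chi(1-\rho_k)+O(q-v_k).$$

Hence $\epsilon_k=q+v_k-2\rho_k\sqrt{qv_k}$ tends to zero geometrically. □

## 3 Examples

**Example 1 (the threshold).** Formula (4) gives the following rounded values.

| $p$ | $\le0.5$ | $0.51$ | $0.55$ | $0.6$ | $0.75$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|---|---|
| $\sigma_c(p)$ | $0$ | $0.32$ | $0.70$ | $0.97$ | $1.34$ | $1.28$ | $1$ |

For $p\le1/2$, there are exponentially many solutions however small the fixed value of $\sigma$ is. For $p=3/4$, uniqueness persists far beyond the range $\sigma<1/2$ of the singular value condition.

**Example 2 (S-shaped smoothing).** For $\varphi(t)=|t|$, equation (3) has exactly one solution on average, for all $n$ and $\sigma$. Indeed, $JD$ has the law of $J$ for every diagonal sign matrix $D$. So the mean number of solutions is $\sum_DP(D(I-J)^{-1}c>0)=1$.

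Now fix $\tau\in(0,1)$ and let $\varphi$ be one of the three smoothing functions of [18]:

$$\frac{t^2}{\sqrt{t^2+\tau^2}},\qquad t\tanh\frac t\tau,\qquad\begin{cases}\dfrac{3t^2}{2\tau}-\dfrac{t^4}{2\tau^3},&|t|\le\tau,\\ |t|,&|t|>\tau.\end{cases}$$

*For every $\sigma<1$ sufficiently close to $1$, depending on $\tau$, the smoothed equation has exponentially many solutions w.h.p.*

Assumption 1 is clear, so we verify (8) as $\sigma\uparrow1$. The function $e(t)=t^2-\varphi(t)^2$ is even, lies in $[0,\tau^2]$, and has a limit at infinity. Hence a fixed point exists, and it satisfies $1-\tau^2\le(1-\sigma^2)q\le1$. Also,

$$1-f'(q)=1-\sigma^2+\frac{\sigma^2}{2q}E\big[e(\sqrt q\,g)(g^2-1)\big]\ge\frac{1-\tau^2-o(1)}q>0 .$$

The function $\varphi'^2-1$ is integrable. Since $\varphi(0)=0$ and $\varphi(t)-t\to0$ as $t\to\infty$,

$$\int_{\mathbb R}(\varphi'^2-1)\,dt=2\int_0^\infty(\varphi'-1)^2dt>0 .$$

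It follows that

$$\chi\ge\sigma^2(1+\eta/\sqrt q)\ge\sigma^2\big(1+\eta\sqrt{1-\sigma^2}\big)>1,$$

and Theorem 2 applies. These instances lie outside the singular value condition assumed in [18].

**Example 3 (neural networks).** Rescaling turns a $\tanh$ network with Gaussian input of variance $s^2>0$ into (3) with $\varphi(t)=\tanh(st)/s$. A fixed point $q$ exists because $\varphi$ is bounded. The inequality $t\varphi\varphi'\le\varphi^2$ gives $f'(q)\le1-1/q<1$. So whenever the mean-field instability condition $\chi>1$ holds, the network has exponentially many equilibria w.h.p.

## 4 Conclusions

For Gaussian data, Theorem 3 is a sharp counterpart of the singular value criterion for NAVE. Uniqueness is governed by the mean square of the slope, which is finite exactly when $p>1/2$. The same quantity shows that S-shaped smoothing can create exponentially many solutions.

The results are asymptotic and concern independent Gaussian data. We have not treated the critical case $\sigma=\sigma_c(p)$, and $\Psi$ is only a lower bound for the growth rate of the number of solutions. Whether a smoothing Newton algorithm can efficiently find a solution above the threshold remains open.
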